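# Slight Sharpening on a Matched Grid Speeds Up Masked Diffusion Exponentially on Weak-Token Gaussian Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lowering the temperature of a masked diffusion language model can stand in for many sampling steps in experiments. We ask how many steps it can save when the whole output distribution must be correct. We answer this for the exact denoiser on log-linear topic models with a $d$-dimensional Gaussian topic, weakly informative tokens, and length at least a fixed power of $d$. At temperature one, every well-conditioned model of this kind needs $\Omega(\sqrt d)$ steps to reach small Hellinger error, whatever the time grid. Yet one temperature slightly below one, on one matched grid, samples all of these models to error $1/d$ in $O(\log d\,(\log\log d)^2)$ steps. The sharpening is ordinary temperature scaling when the base token law is uniform, and is otherwise taken relative to the all-mask prediction. The temperature equals one minus the probability that two tokens share a round, and the grid exists by a fixed-point argument. In the worst case, every schedule of bounded inverse temperatures needs $\Omega(\log d)$ steps, and the uniform grid at a constant temperature still needs $\Omega(\sqrt d)$. In the long-sequence limit of these models, temperature one also shrinks semantic variance in every direction, while sharpening increases it.

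## 1 Introduction

Masked diffusion language models save time by revealing many tokens per step (Sahoo et al., 2024). Tokens of the same step are drawn independently, so even an exact denoiser produces the wrong distribution. Amin, Yin and Khanna (2026) found that a slightly sharper sampler recovers much of the lost quality without retraining. Their judged semantic diversity also rose, although token entropy fell. They proved that temperature one is generically not optimal, and that sharpening can repair a two-bit target exactly.

This leaves the size of the effect open. Temperature is one number, and the error of a parallel sampler has many independent components. One would expect tuning to cancel a single component and save a constant factor.

We show that the saving can be exponential. Our targets are topic models in which many weakly informative tokens share a Gaussian latent vector. On these targets, parallel drawing removes variance from every topic direction, and sharpening puts variance back. The two effects depend differently on the signal strength of a direction, so on the uniform grid they cannot cancel everywhere. On a suitable grid they cancel in all directions at once, up to an almost exponentially small error.

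All our results assume the exact denoiser and the topic models of Section 2, with length at least a fixed power of the topic dimension $d$. We make three contributions.

1. **An exponential speedup from one temperature.** One grid and one temperature, chosen without knowledge of the embeddings, sample the whole class in $O(\log d\,(\log\log d)^2)$ steps. Temperature one needs $\Omega(\sqrt d)$ steps on every well-conditioned member. The first bound is optimal up to the $\log\log$ factors among bounded inverse temperatures. For nonuniform base laws, we sharpen relative to the all-mask prediction (Section 2).
2. **The output law after mixing reveal paths.** We reduce the Hellinger error of the entire sequence to a scalar recursion. It shows how semantic diversity can rise while each token draw becomes less random (Section 3).
3. **A rule that ties temperature to the grid.** Our sampler has temperature exactly $1-\sum_k\delta_k^2$, where the $\delta_k$ are its step sizes (Section 4).

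**Relation to prior work.** Most schedule analyses bound the error jointly with the reveal path (Li and Cai, 2025; Lavenant and Zanella, 2025; Chen, Cong and Li, 2025; Wainwright, 2026). On our well-conditioned targets, that quantity stays large for long sequences until there are order $d$ steps. Amin et al. (2026) isolate the credit gained by forgetting the path. Wu (2026) shows that, at temperature one, this credit lowers the round count from order $(\log L)^2$ to order $\log\log L$ for certain length-$L$ targets, such as balanced binary strings. Pynadath et al. (2025) observe that temperature trades against steps, and Li and Shen (2026) compare tempered parallel decoding with tempered sequential decoding. The closest result is the two-bit repair of Amin et al. It extends to independent copies of one pair, but its temperature must be fitted to that pair's correlation. Our sampler handles a continuum of unknown signal strengths simultaneously.

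Our recursion is an Euler scheme for stochastic localization (Eldan, 2013) with a rescaled drift. Ning et al. (2024) use a similar rescaling empirically in continuous diffusion. For continuous Gaussian targets, eigenvalue recursions and their link to rational approximation are known (Perbost et al., 2026; Becker et al., 2026). High-accuracy continuous samplers are also known, and they use new update rules (Gatmiry et al., 2026; Chen et al., 2026). We keep the ancestral masked update and change only its grid and one scalar.

## 2 A Little Sharpening Replaces Almost All of the Steps

**Weak tokens share a Gaussian topic.** We use log-linear emissions, as in Arora et al. (2016). Position $i\in[L]$ has a positive base law $\mu_i$ on a finite vocabulary $\mathcal V$, and embeddings $w_i:\mathcal V\to\mathbb R^d$ with $\mathbb E_{\mu_i}w_i=0$. Draw $\theta\sim\mathcal N(0,I_d)$, and then draw the tokens independently from

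$$
p_i(v\mid\theta)=\mu_i(v)\exp\{\langle\theta,w_i(v)\rangle-\psi_i(\theta)\},
$$

where $\psi_i$ normalizes. Let $P$ be the law of the tokens. Put $G_i=\mathbb E_{\mu_i}w_iw_i^\top$ and $G=\sum_iG_i$. Fix $\beta\ge2$. We call $P$ a *topic model* if

$$
\|w_i(v)\|^2\le\beta d/L\quad\text{for all }i,v,\qquad 0\prec G\preceq\beta I .
$$

It is *well conditioned* if also $G\succeq I/\beta$. The eigenvalues $s_1,\dots,s_d$ of $G$ are the signal strengths of the topic directions.

Every such $G$ occurs when $L\ge d$. For example, take uniform bits and $w_i(\pm1)=\pm G^{1/2}u_i$, where the $u_i$ have equal norms and $\sum_iu_iu_i^\top=I$.

**The sampler has a grid and a temperature.** A grid is $0=a_0<\dots<a_N=1$, with steps $\delta_k=a_k-a_{k-1}$. Each position independently receives a round $K_i$, with $\Pr(K_i=k)=\delta_k$. Let $S_k=\{i:K_i=k\}$ and $A_k=S_1\cup\dots\cup S_k$. Write $q^i(\cdot\mid x_A)$ for the exact conditional law of token $i$ under $P$. Round $k$ draws the tokens of $S_k$ independently, with probabilities proportional to

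$$
r_i(v)^{1-\lambda_k}\,q^i(v\mid x_{A_{k-1}})^{\lambda_k}.
$$

The inverse temperatures $\lambda_k$ lie in $[0,\Lambda]$ for a fixed $\Lambda\ge2$. The *anchor* $r_i$ is either $\mu_i$ or the all-mask prediction $q^i(\cdot\mid\varnothing)$, and all results hold for both choices. If $\mu_i$ is uniform, the first choice is ordinary temperature scaling. The second has the form of classifier-free guidance (Ho and Salimans, 2022). It costs no extra call, since round one computes the anchor.

Let $\pi$ be the output law. We measure error by the Hellinger distance $d_{\rm H}(P,\pi)=\|\sqrt P-\sqrt\pi\|_2$, which satisfies $d_{\rm H}^2/2\le\mathrm{TV}\le d_{\rm H}$. Constants $c,C>0$ may change between occurrences and depend at most on $\beta$ and $\Lambda$. None depends on the vocabulary.

**Theorem 1 (Sharpening gives an exponential speedup).** *There is an absolute constant $\kappa$ such that the following hold whenever $d\ge C$, $L\ge d^\kappa$ and $1/d\le\varepsilon\le c$.*

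**(a)** *There is a grid, depending only on $\beta$ and $d$, with*
$$N\le C\log d\,(\log\log d)^2,$$
*on which the constant temperature $1/\lambda=1-\sum_k\delta_k^2$ gives $d_{\rm H}(P,\pi)\le1/d$ for every topic model. It satisfies $1<\lambda\le1+1/\log d$.*

**(b)** *For every well-conditioned topic model, any sampler with all $\lambda_k\le1$ and error at most $\varepsilon$ has $N\ge c\sqrt d/\varepsilon$. The uniform grid at temperature one attains error $\varepsilon$ with $N\le C\sqrt d/\varepsilon$.*

**(c)** *Let $P$ be a topic model with $s_j=\frac12+\frac j{2d}$. Any sampler with error at most $\varepsilon$ has $N\ge c\log d$, whatever its grid and its $\lambda_k\in[0,\Lambda]$. If the grid is uniform and $\lambda_k$ is constant, then $N\ge c\sqrt d/\varepsilon$.*

Neither the grid nor a constant temperature can change the worst-case order of the step count alone. Together they change it exponentially, although the temperature tends to one as $d$ grows. Appendix A.5 deduces the theorem from the next two sections.

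## 3 Why Temperature One Loses Semantic Diversity

### 3.1 Mixing over reveal paths leaves one scalar recursion

The vector $Y(x)=\sum_iw_i(x_i)$ is sufficient for $\theta$, so it holds everything that a text says about its topic. For a given grid and temperatures, define $V_0=0$ and

$$
V_k(s)=\Big(1+\frac{\lambda_k\delta_ks}{1+a_{k-1}s}\Big)^2V_{k-1}(s)+\delta_k,
\qquad
\Delta(s)=\frac{V_N(s)}{1+s}-1. \tag{1}
$$

Each round amplifies the topic evidence already present and adds fresh noise.

**Theorem 2 (The output law).** *There is an absolute constant $\kappa_0$ such that, for every topic model with $L\ge3$, every grid, and all $\lambda_k\in[0,\Lambda]$,*

$$
|d_{\rm H}(P,\pi)-D|\le C(Nd\log L)^{\kappa_0}L^{-1/4},
\qquad
D=d_{\rm H}\big(\mathcal N(0,I+G),\,\mathcal N(0,V_N(G))\big).
$$

*If $L\to\infty$ with $G$, the grid and the temperatures fixed, then $Y$ converges in law to $\mathcal N(0,G(I+G))$ under $P$, and to $\mathcal N(0,GV_N(G))$ under $\pi$.*

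A central limit theorem for $Y$ would bound $d_{\rm H}(P,\pi)$ only from below. For the upper bound, we show that averaging over reveal paths removes every discrepancy that is not visible in $Y$ (Appendix A.2).

For Gaussians,
$$1-D^2/2=\prod_j\Big(\frac{2\sqrt{1+\Delta(s_j)}}{2+\Delta(s_j)}\Big)^{1/2}.$$
Since $1\le V_N\le e^{2\Lambda\beta}$ on $[0,\beta]$, this gives

$$
c\min\{1,\|\Delta\|\}\le D\le C\|\Delta\|,
\qquad \|\Delta\|^2:=\sum_{j=1}^d\Delta(s_j)^2. \tag{2}
$$

The averaging matters. Let $B_N$ be the parallelization term of Amin et al., the KL error of output and path together at temperature one. For well-conditioned models, $\liminf B_N\ge cd/N$ in the limit of Theorem 2 (Appendix A.2). A bound through $B_N$ therefore cannot reveal the speedup.

### 3.2 Every topic direction shrinks

**Proposition 1 (Shrinkage and recovery).** *Let $s>0$. At temperature one,*

$$
\frac{s}{(1+s)^2}\sum_k\delta_k^2\ \le\ -\Delta(s)\ \le\ s(1+s)\sum_k\delta_k^2 .
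$$

*For nonnegative inverse temperatures, $V_N(s)$ is strictly increasing in each of $\lambda_2,\dots,\lambda_N$.*

*Proof.* At temperature one, (1) telescopes to $V_N(s)=(1+s)^2\sum_k\delta_k(1+a_ks)^{-2}$. Also $(1+s)^{-1}=\sum_k\delta_k(1+a_{k-1}s)^{-1}(1+a_ks)^{-1}$. Hence

$$
-\Delta(s)=s(1+s)\sum_k\frac{\delta_k^2}{(1+a_{k-1}s)(1+a_ks)^2},
$$

which gives both bounds. Monotonicity is immediate from (1). ∎

In the limit of Theorem 2, texts generated at temperature one thus vary too little along every topic direction. Sharpening increases each of these variances. With a uniform anchor, it also lowers the entropy of every nonuniform token draw at a given context. This is the pattern that Amin et al. measured: sharper tokens together with more varied content.

## 4 Why One Temperature Is Enough

### 4.1 The grid can match the loss to the gain

Take a constant $\lambda=1+\eta$ and put $z=1/s$. Dividing (1) by $(z+a_k)^2$ and iterating gives

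$$
W(z):=\frac{\Delta(1/z)}{z(z+1)}
=\sum_k\frac{\delta_k}{(z+a_k)^2}\prod_{j>k}\Big(1+\frac{\eta\delta_j}{z+a_j}\Big)^2-\frac1{z(z+1)}. \tag{3}
$$

At $\eta=0$ this equals

$$
-\sum_k\frac{\delta_k^2}{(z+a_{k-1})(z+a_k)^2}, \tag{4}
$$

which is the loss from parallel drawing. The term linear in $\eta$ is $\eta$ times a Riemann sum for

$$
2\iint_{0<t<u<1}\frac{dt\,du}{(z+t)^2(z+u)}
=\int_0^1\frac{2u\,du}{z(z+u)^2}
=\int_0^1\frac{4t\log(1/t)}{(z+t)^3}\,dt. \tag{5}
$$

The last equality holds because both sides are analytic off $[-1,0]$ and expand at infinity as $2\sum_{k\ge0}(-1)^k\frac{k+1}{k+2}z^{-k-3}$.

To leading order, the loss (4) and the gain (5) are mixtures of the same kernel $(z+t)^{-3}$. Steps of size about $4\eta\,t\log(1/t)$ near time $t$ should therefore cancel the leading error for all $z$ together. A further adjustment of the steps cancels much more.

**Theorem 3 (One temperature cancels $n$ orders).** *For every integer $n\ge2$ there are a grid with $N=O(n\log^2n)$ rounds and a constant $\lambda\in(1,1+1/n]$, both depending only on $n$, such that*

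$$
V_N(s)=1+s+O(s^{n+2})\ \text{ as }s\to0,
\qquad
\sup_{0\le s\le\beta}|\Delta(s)|\le Ce^{-cn}.
$$

*Here $c$ and $C$ depend only on $\beta$. The temperature is $1/\lambda=1-\sum_k\delta_k^2$.*

The proof bounds the error left by the leading-order design on ellipses around $[-1,0]$. By duality, an admissible change of the step sizes matches the first $n+1$ moments of that error. The change alters the error in turn, and a fixed point closes the argument (Appendix A.3).

### 4.2 Logarithmically many steps are needed, and so is the grid

**Proposition 2 (Limits of temperature).** *Let $s_j=\frac12+\frac j{2d}$.*

**(i)** *For every grid with $N\le d/2$ and all real $\lambda_k$, we have $\|\Delta\|^2\ge d\,C^{-N}$.*

**(ii)** *On the uniform grid with any constant $\lambda\ge0$, we have $\|\Delta\|^2\ge cd/N^2$ once $N,d\ge C$.*

Part (i) holds because $V_N$ is a sum of squares, whereas $1+s$ changes sign. A low-degree rational function cannot be extremely close to $1+s$ on one interval and far from it throughout another (Appendix A.4).

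## 5 Discussion and Conclusion

**Temperature and grid should be tuned together.** In Theorem 1, a sweep over either one alone finds only a constant-factor gain in the worst case. A baseline tuned one knob at a time can thus be exponentially slower than the best sampler for the same denoiser.

**Sharpening can restore diversity.** In our models, the variance that sharpening adds replaces variance that parallel drawing removed. The guarantee concerns the full output law, so a generator that repeats a few good outputs cannot meet it.

**Scope and limitations.** The proofs use the exact denoiser, a Gaussian topic, weak tokens and non-adaptive reveal rounds. They do not cover the strong local dependence of natural language. We have not optimized $\kappa$ or the constants, and we make no claim about practical sequence lengths. The grid of Theorem 3 solves finitely many target-independent equations, but we prove its existence without giving a formula. The gap of $(\log\log d)^2$ between the upper and lower bounds remains open.

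## A Proofs

### A.1 Preliminaries

A centered Gaussian vector $g$ with $\mathbb E\|g\|^2\le v$ satisfies

$$
\mathbb E\exp(\|g\|^2/4v)\le\sqrt2, \tag{6}
$$

as one sees by diagonalizing its covariance.

Call a function $\Phi$ *$H$-regular* if $\|\nabla^j\Phi\|_{\rm op}\le H^j$ everywhere for $j=1,2,3$. The next lemma is a multiplicative form of Lindeberg's replacement argument (see Chatterjee, 2006). We write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 1.** *Let $T=\sum_{i=1}^L\xi_i$, where the $\xi_i$ are independent and $\|\xi_i-\mathbb E\xi_i\|\le2\rho$. Let $Z$ be Gaussian with mean $\mathbb ET$. If $\Phi$ is $H$-regular and $H\rho\le1$, then*

$$
\big|\log\mathbb Ee^{\Phi(T)}-\log\mathbb Ee^{\Phi(Z)}\big|
\le CLH^3\rho^3+H^2\|\operatorname{Cov}T-\operatorname{Cov}Z\|_* .
$$

*Proof.* We may center the $\xi_i$. The function $u=e^\Phi$ satisfies $\|\nabla^2u\|\le2H^2u$, $\|\nabla^3u\|\le5H^3u$ and $e^{-H\|y\|}\le u(x+y)/u(x)\le e^{H\|y\|}$.

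Replace the $\xi_i$ one at a time by centered Gaussians $g_i$ with the same covariance. Let $T'$ be the sum of the other terms. Taylor's theorem and (6) give
$$|\mathbb Eu(T'+\xi_i)-\mathbb Eu(T'+g_i)|\le CH^3\rho^3\,\mathbb Eu(T').$$
By Jensen's inequality, both expectations on the left are at least $e^{-2}\mathbb Eu(T')$. So their logarithms differ by at most $CH^3\rho^3$.

Now interpolate linearly between the two Gaussian covariances. The derivative of $\mathbb Eu$ is $\frac12\mathbb E\langle\nabla^2u,\operatorname{Cov}Z-\operatorname{Cov}T\rangle$, which gives the last term. ∎

**Lemma 2.** *Let $Q$ be a probability measure, and let $Q'$ be a measure of mass at least $1-\epsilon$, where $\epsilon\le1/2$. If $Q\ge(1-\epsilon)Q'$ on a set $\mathcal E$ with $Q'(\mathcal E^c)\le\epsilon$, then $Q(\mathcal E^c)\le3\epsilon$ and $\|Q-Q'\|_1\le6\epsilon$.*

*Proof.* The measure $(1-\epsilon)Q'1_{\mathcal E}$ lies below both $Q$ and $Q'$, and its mass is within $3\epsilon$ of the mass of each. ∎

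We also use two published results. Put $\omega(t)=t(1-t)$.

- **Weighted Jackson inequality** (Ditzian and Totik, 1987, Theorems 2.1.1 and 7.2.1). For $g\in C^2[0,1]$ and $m\ge1$, some polynomial $g_m$ of degree at most $m$ satisfies $\int_0^1|g-g_m|\le Cm^{-2}\int_0^1\omega|g''|$, with $C$ absolute. For bounded $m$, linear interpolation already gives this.
- **Kakutani–Fan–Glicksberg theorem** (Glicksberg, 1952). Consider a set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space. If it has closed graph and nonempty convex values, then it has a fixed point.

### A.2 Proof of Theorem 2: the output law

Write *poly* for a quantity bounded by $C$ times an absolute power of $Nd\log L$. Call a quantity *small* if its size is at most $\text{poly}\cdot L^{-1/2}$. We may assume that each small quantity below is less than any required constant, since otherwise the claimed inequality is trivial.

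Let $\rho=\sqrt{\beta d/L}$. Then $\rho$, $L\rho^3$ and $\sqrt L\rho^2$ are small. The third derivative of $\psi_i$ is a third central moment, so its norm is at most $8\rho^3$. Thus, for all $\theta$,

$$
|\psi_i(\theta)-\tfrac12\theta^\top G_i\theta|\le2\rho^3\|\theta\|^3,
\qquad
\|\nabla\psi_i(\theta)-G_i\theta\|\le4\rho^3\|\theta\|^2. \tag{7}
$$

Let $\mu=\bigotimes_i\mu_i$, let $\nu$ be the law of the rounds, and put $\mathbb U=\mu\otimes\nu$. Let $Q$ be the sampler's joint law of tokens and rounds. Define

$$
Y_k=\sum_{i\in S_k}w_i(x_i),\qquad y_k=\sum_{j\le k}Y_j,\qquad
\theta_k=\lambda_k(I+a_{k-1}G)^{-1}y_{k-1},
$$

and $T=(Y_1,\dots,Y_N)=\sum_i\mathbf e_{K_i}\otimes w_i(x_i)$.

**Step 1: the Gaussian model.** Regard $y_k$ and $\theta_k$ as linear functions of $T$, and set

$$
F(T)=\sum_k\big[\langle\theta_k,Y_k\rangle-\tfrac12\delta_k\theta_k^\top G\theta_k\big].
$$

Let $\gamma$ be the law under which the $Y_k\sim\mathcal N(0,\delta_kG)$ are independent. Then $e^F\gamma$ is the probability law under which $Y_k$, given the past, is $\mathcal N(\delta_kG\theta_k,\delta_kG)$. By (1), this law has $y_k\sim\mathcal N(0,GV_k(G))$, and hence $\mathbb E\|T\|^2\le CNd$. By (6), it gives probability at most $1/L$ to $\{\|T\|>R\}$, for a suitable $R^2=CNd\log L$.

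Take a cutoff $0\le\chi\le1$ that equals $1$ for $\|T\|\le R$, vanishes for $\|T\|\ge2R$, and has its first three derivatives bounded by $C$. Put

$$
B=\log L+\sup_{\|T\|\le2R}|F|,\qquad\Phi=\chi F-(1-\chi)B .
$$

Then $B$ is poly, $|\Phi|\le B$, and $\Phi$ is poly-regular. Moreover, $\Phi\le F$ on the ball of radius $2R$, and $e^\Phi\le1/L$ outside it. Hence

$$
\|e^\Phi\gamma-e^F\gamma\|_1\le2/L. \tag{8}
$$

**Step 2: a plug-in sampler.** Let $Q^\circ$ be the joint law of the sampler that draws the tokens of round $k$ from $p_i(\cdot\mid\theta_k)$. Its log-density relative to $\mathbb U$ is
$$\sum_k\Big[\langle\theta_k,Y_k\rangle-\sum_{i\in S_k}\psi_i(\theta_k)\Big].$$

Write $G_A=\sum_{i\in A}G_i$ and $\widehat G(x)=\sum_iw_i(x_i)w_i(x_i)^\top$. Under $\mathbb U$, each of $G_{A_k}-a_kG$ and $\widehat G-G$ is a sum of $L$ independent centered matrices of Frobenius norm at most $2\rho^2$. Its expected Frobenius norm is therefore at most $2\sqrt L\rho^2$. By McDiarmid's inequality, there is a small $\epsilon_0$ such that all these norms are at most $\epsilon_0$, outside an event of probability at most $e^{-B}/L$.

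Let $\mathcal E$ be the event that these bounds hold and $\|T\|\le2R$. We check the hypotheses of Lemma 2 for $Q^\circ$ and $e^{\Phi(T)}\mathbb U$.

- On $\mathcal E$, by (7), the log-density of $Q^\circ$ differs by a small amount from $F(T)$, and $F(T)\ge\Phi(T)$.
- The measure $e^{\Phi(T)}\mathbb U$ gives mass at most $2/L$ to $\mathcal E^c$.
- The vector $T$ has the same mean and covariance under $\mathbb U$ and $\gamma$. By Lemma 1 and (8), the total mass of $e^{\Phi(T)}\mathbb U$ is $1$ up to a small error.

It follows that $\|Q^\circ-e^{\Phi(T)}\mathbb U\|_1$ and $Q^\circ(\mathcal E^c)$ are small.

**Step 3: the exact denoiser is close to the plug-in.** Consider the state before round $k$, with $A=A_{k-1}$, $a=a_{k-1}$ and $y=y_{k-1}$. Call it *good* if $\|G_A-aG\|_F\le\epsilon_0$ and $\|y\|\le2\sqrt NR$. On $\mathcal E$, all states are good.

For $i\notin A$, Bayes' rule gives
$$q^i(v\mid x_A)\propto\mu_i(v)\,\mathbb E'e^{\langle\theta,w_i(v)\rangle}.$$
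Here $\mathbb E'$ refers to the density proportional to $\exp\{-\frac12\|\theta\|^2+\langle\theta,y\rangle-\Psi(\theta)\}$, with $\Psi=\sum_{j\in A\cup\{i\}}\psi_j$. This density and its exponential tilts are $1$-strongly log-concave. By the Brascamp–Lieb inequality, their covariances are at most $I$, so

$$
0\le\log\mathbb E'e^{\langle\theta,w_i(v)\rangle}-\langle\mathbb E'\theta,w_i(v)\rangle\le\rho^2/2 .
$$

Integration by parts gives
$$\mathbb E'[\theta+\nabla\Psi]=y,\qquad\mathbb E'\langle\theta,\theta+\nabla\Psi-y\rangle=d.$$
Since $\Psi$ is convex and $\nabla\Psi(0)=0$, we have $\langle\theta,\nabla\Psi\rangle\ge0$. The second identity then yields $\mathbb E'\|\theta\|^2\le2d+\|y\|^2$. The first identity and (7) show that $\|\mathbb E'\theta-(I+aG)^{-1}y\|$ is small at a good state. Thus, uniformly in $v$,

$$
\log\frac{q^i(v\mid x_A)}{\mu_i(v)}
=\text{const}+\langle(I+aG)^{-1}y,\,w_i(v)\rangle+O(\text{poly}/L).
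$$

The case $A=\varnothing$, $a=0$ shows that $\log(r_i/\mu_i)$ is constant up to $O(\text{poly}/L)$ for either anchor. So at a good state, the log-ratio of the sampler's token law to $p_i(\cdot\mid\theta_k)$ oscillates by at most $\text{poly}/L$. By Hoeffding's lemma, their KL divergence is at most $\text{poly}/L^2$.

Let a hybrid sampler use the true token laws at good states and the plug-in laws elsewhere. By the chain rule over the $L$ tokens and Pinsker's inequality, its distance from $Q^\circ$ in total variation is small. It therefore visits a bad state with small probability, and it agrees with $Q$ until it does. We conclude that

$$
\|Q-e^{\Phi(T)}\mathbb U\|_1\ \text{is small}. \tag{9}
$$

**Step 4: average over the paths.** Write $\delta=(\delta_1,\dots,\delta_N)$ and $\Sigma=\operatorname{diag}(\delta)-\delta\delta^\top$. Under $\gamma$ we have $T=\delta\otimes y_N+Z$, where $y_N\sim\gamma_0:=\mathcal N(0,G)$ and $Z\sim\mathcal N(0,\Sigma\otimes G)$ are independent. Define

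$$
\Phi_1(y)=\log\mathbb Ee^{\Phi(\delta\otimes y+Z)}.
$$

This function is bounded by $B$, and differentiation under the expectation shows that it is poly-regular. By (8), $e^{\Phi_1}\gamma_0$ is within $2/L$ of $\mathcal N(0,GV_N(G))$ in $L^1$.

Now fix $x$ and draw only the rounds from $\nu$. Then $T$ is a sum of independent vectors, with mean $\delta\otimes Y(x)$ and covariance $\Sigma\otimes\widehat G(x)$. If $\|\widehat G(x)-G\|_F\le\epsilon_0$, this covariance is within $\sqrt d\,\epsilon_0$ of $\Sigma\otimes G$ in nuclear norm. Lemma 1 then shows that $\log\mathbb E_\nu e^{\Phi(T)}-\Phi_1(Y(x))$ is small.

The remaining $x$ have $\mu$-probability at most $e^{-B}/L$, so they carry mass at most $1/L$ under either density. With (9), this gives

$$
\|\pi-e^{\Phi_1(Y)}\mu\|_1\ \text{is small}. \tag{10}
$$

**Step 5: the target.** Let $F_0(y)=\frac12y^\top(I+G)^{-1}y-\frac12\log\det(I+G)$, so that $e^{F_0}\gamma_0=\mathcal N(0,G(I+G))$. Completing the square gives

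$$
\frac{P(x)}{\mu(x)}=e^{F_0(Y)}\,\mathbb E\exp\Big\{\tfrac12\theta^\top G\theta-\sum_i\psi_i(\theta)\Big\},
\qquad\theta\sim\mathcal N\big((I+G)^{-1}Y,(I+G)^{-1}\big).
$$

By Jensen's inequality and (7), the expectation is at least $1$ minus a small quantity when $\|Y\|\le2R$. Cut off $F_0$ as in Step 1. This yields a poly-regular $\Phi_0$ with $\|e^{\Phi_0}\gamma_0-e^{F_0}\gamma_0\|_1\le2/L$. Lemmas 1 and 2, used as in Step 2, give

$$
\|P-e^{\Phi_0(Y)}\mu\|_1\ \text{is small}. \tag{11}
$$

**Step 6: compare the distances.** Apply Lemma 1 to $Y$ under $\mu$, with the three functions $\Phi_0$, $\Phi_1$ and $(\Phi_0+\Phi_1)/2$. Expanding the square shows that

$$
d_{\rm H}\big(e^{\Phi_0(Y)}\mu,\,e^{\Phi_1(Y)}\mu\big)^2-d_{\rm H}\big(e^{\Phi_0}\gamma_0,\,e^{\Phi_1}\gamma_0\big)^2
$$

is small. Squared Hellinger distance is at most $L^1$ distance, and it is invariant under the map $G^{-1/2}$. The inequality of the theorem now follows from (10), (11) and the triangle inequality.

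For convergence in law, apply Lemma 1 to $\Phi_0+\varphi$ and $\Phi_1+\varphi$, with $\varphi$ smooth and compactly supported. ∎

**The path-level error.** Here we justify the claim about $B_N=\mathrm{KL}(P\otimes\nu\,\|\,Q)$ at temperature one. By (9), (11) and Lemma 1, $T$ converges in law to $e^F\gamma$ under $Q$, and to $e^{F_0(y_N)}\gamma$ under $P\otimes\nu$. Given the past, $Y_k$ has the same mean in both limits. Its conditional covariances are $\delta_kG$ and $\delta_kG+\delta_k^2G^2(I+a_{k-1}G)^{-1}$, respectively.

Put $x_{jk}=\delta_ks_j/(1+a_{k-1}s_j)$. Data processing and lower semicontinuity of KL give
$$\liminf B_N\ge\tfrac12\sum_{j,k}[x_{jk}-\log(1+x_{jk})].$$
For well-conditioned $G$, the right side is at least $cd\sum_k\delta_k^2\ge cd/N$.

### A.3 Proof of Theorem 3: one temperature cancels $n$ orders

Constants are absolute until Step 5. Let $M=\lceil C_1n\log n\rceil$, with $C_1$ large enough for Step 3 and for $M\ge4n$. Set $\eta=1/(16M)$ and $\lambda=1+\eta$.

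**Step 1: a family of grids.** Parametrize $t=\sin^2(\alpha/2)$ with $\alpha\in[0,\pi]$. Then $\sqrt\omega=\frac12\sin\alpha$ and $dt=\sqrt\omega\,d\alpha$. Divide $[0,1]$ into cells $I_1,\dots,I_M$ of equal length in $\alpha$. Let $h_j=|I_j|$ and $j'=\min(j,M+1-j)$. From $h_j=\sin\frac\pi{2M}\sin\frac{\pi(2j-1)}{2M}$ and the formula for $\sqrt\omega$,

$$
\frac{j'}{M^2}\le h_j\le\frac{Cj'}{M^2},\qquad
\sup_{I_j}\sqrt\omega\le\frac{\pi j'}{2M},\qquad
\int_{I_j}\omega\ge ch_j\Big(\frac{j'}M\Big)^2 .
$$

For $\phi$ in the unit ball of real $L^\infty[0,1]$, define

$$
f_\phi(t)=\eta\,[4t\log(1/t)+\omega(t)\phi(t)],\qquad u_j=\int_{I_j}f_\phi .
$$

Since $\omega\le t\log(1/t)\le\sqrt\omega$, we have $3\eta\omega\le f_\phi\le5\eta\sqrt\omega$. Therefore
$$c_1h_j^2j'/M\le u_j\le h_j^2/2$$
for an absolute $c_1>0$.

Split $I_j$ into $n_j=\lceil M/(c_1j')\rceil\ge2$ steps. The first has length $x\in[h_j/n_j,h_j)$, and the others have equal lengths. As $x$ increases, the sum of the squared lengths increases strictly and continuously from $h_j^2/n_j$ toward $h_j^2$. So there is a unique $x$, continuous in $u_j$, for which

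$$
\sum_{\text{steps }k\text{ in }I_j}\delta_k^2=\int_{I_j}f_\phi. \tag{12}
$$

This defines a grid for each $\phi$. All these grids have $N=\sum_jn_j\le CM\log M=O(n\log^2n)$ rounds. Let $W_\phi$ be the function (3) for the grid of $\phi$, and put

$$
\mathcal R_\phi(z)=W_\phi(z)+\eta\int_0^1\frac{\omega(t)\phi(t)}{(z+t)^3}\,dt .
$$

Both functions are analytic off $[-1,0]$, and both are $O(z^{-3})$ at infinity.

**Step 2: bound the remainder on ellipses.** Let $\Gamma_m$ be the ellipse $z=-\sin^2\big((\vartheta+\mathrm i/m)/2\big)$, $\vartheta\in[-\pi,\pi]$. Its foci are $-1$ and $0$. We claim that

$$
\sup_{\Gamma_m}|\mathcal R_\phi|\le Cm^3M^{-2}\log M\qquad(1\le m\le M). \tag{13}
$$

By conjugation symmetry, we may take $\vartheta\ge0$. We have

$$
|z+t|=\prod_\pm\Big(\sin^2\frac{\vartheta\pm\alpha}2+\sinh^2\frac1{2m}\Big)^{1/2}.
$$

Each factor is at least $1/(2m)$ and is $\frac12$-Lipschitz in $\alpha$. Hence $|z+t|$ varies by a bounded factor over any cell.

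Put $\sigma=\sqrt\omega+1/m$. Concavity of the sine gives $\sin\frac{\vartheta+\alpha}2\ge\sqrt\omega$, so $|z+t|\ge c\,\sigma\,(|\vartheta-\alpha|+1/m)$. Since $dt\le\sigma\,d\alpha$,

$$
\int_0^1\frac{dt}{|z+t|}\le C\log(2m),
\qquad
\int_0^1\frac{\sigma^{p-1}\,dt}{|z+t|^p}\le Cm^{p-1}\quad(p=2,3,4).
$$

Let $h(t)$ be the length of the cell containing $t$. Then $h\le C\sigma/M$ and $1\le m\sigma$. Also $t\log(1/t)\le C(\omega+M^{-2})\log M$, so $f_\phi\le C\eta\sigma^2\log M$. Consequently

$$
\int\frac{dt}{|z+t|^2}\le Cm^2,\quad
\int\frac{h\,dt}{|z+t|^2}\le\frac{Cm}M,\quad
\int\frac{h\,dt}{|z+t|^3}\le\frac{Cm^3}M,\quad
\int\frac{hf_\phi\,dt}{|z+t|^4}\le\frac{Cm^3\log M}{M^2}.
$$

Expand the products in (3) in powers of $\eta$, holding the grid fixed.

*Order zero.* This term is (4). By (12), it differs from $-\int f_\phi(z+t)^{-3}dt$ by at most $C\int hf_\phi|z+t|^{-4}dt$.

*Order one.* This term is $2\eta\sum_{k<j}\delta_k\delta_j(z+a_k)^{-2}(z+a_j)^{-1}$. It differs from $\eta$ times (5) by at most

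$$
C\eta\Big[\int\frac{h\,dt}{|z+t|^3}\int\frac{du}{|z+u|}
+\int\frac{dt}{|z+t|^2}\int\frac{h\,du}{|z+u|^2}
+\int\frac{h\,dt}{|z+t|^3}\Big].
$$

The three terms come from moving $t$ within a step, moving $u$ within a step, and omitting the diagonal.

*Higher orders.* We have $\eta\sum_j\delta_j/|z+a_j|\le C\eta\log(2m)\le C$. So these terms total at most $C\eta^2m^2\log^2(2m)$.

Each of the three errors is at most $Cm^3M^{-2}\log M$. By (5), the main terms add up to $-\eta\int\omega\phi\,(z+t)^{-3}dt$. This proves (13).

**Step 3: bound the moments of the remainder.** For a real polynomial $p$, choose a real polynomial $g$ with $g''=p$, and define

$$
\ell_\phi(p)=\frac1{\pi\mathrm i}\oint\mathcal R_\phi(z)\,g(-z)\,dz .
$$

The contour winds once counterclockwise around $[-1,0]$. Linear terms of $g$ contribute zero, because $\mathcal R_\phi=O(z^{-3})$. Thus $\ell_\phi$ is a well-defined real linear functional. Cauchy's formula gives

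$$
\ell_\phi(p)=\frac1{\pi\mathrm i}\oint W_\phi(z)\,g(-z)\,dz+\eta\int_0^1\omega\phi p. \tag{14}
$$

Every polynomial $b$ of degree at most $m$ satisfies

$$
\oint_{\Gamma_m}|b(-z)|\,|dz|\le2e^2\int_0^1|b|. \tag{15}
$$

Indeed, $e^{\mathrm i(m+1)\zeta}\,b(\sin^2\frac\zeta2)\,\frac12\sin\zeta$ is a polynomial in $e^{\mathrm i\zeta}$. Its mean modulus on the circle of radius $e^{-1/m}$ is at most its mean modulus on the unit circle, and this gives (15).

Suppose that $\deg p\le n$. Let $J$ be least with $2^J\ge n+2$, so that $2^J\le4n\le M$. Take the Jackson approximants $g_{2^j}$ for $0\le j<J$, and set $g_{2^J}=g$. Then

$$
g=g_1+\sum_{j=1}^J(g_{2^j}-g_{2^{j-1}}),
\qquad
\int_0^1|g_{2^j}-g_{2^{j-1}}|\le C4^{-j}\int_0^1\omega|p| .
$$

The linear term $g_1$ contributes nothing to $\ell_\phi(p)$. Integrate the $j$th difference over $\Gamma_{2^j}$, and use (13) and (15). For $C_1$ large enough, we obtain

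$$
|\ell_\phi(p)|\le\frac{C\log M}{M^2}\sum_{j\le J}8^j4^{-j}\int_0^1\omega|p|
\le\frac{Cn\log M}{M^2}\int_0^1\omega|p|
\le\eta\int_0^1\omega|p|. \tag{16}
$$

**Step 4: find a fixed point.** Let $\mathcal F(\phi)$ be the set of $\widetilde\phi$ in the unit ball of $L^\infty$ such that

$$
\eta\int_0^1\omega\widetilde\phi\,p=\ell_\phi(p)\qquad\text{whenever }\deg p\le n .
$$

This set is convex. It is nonempty by (16) and the Hahn–Banach theorem in $L^1(\omega\,dt)$.

The unit ball is weak-* compact. The grid depends continuously on the numbers $u_j$, which are weak-* continuous in $\phi$. By (14), $\ell_\phi(p)$ is then weak-* continuous, so $\mathcal F$ has closed graph. The Kakutani–Fan–Glicksberg theorem gives some $\phi\in\mathcal F(\phi)$.

For this $\phi$, (14) says that $\oint W_\phi(z)g(-z)\,dz=0$ whenever $\deg g\le n+2$. Hence $W_\phi=O(z^{-n-4})$ at infinity, which means that $\Delta(s)=O(s^{n+2})$.

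In particular $V_N'(0)=1$. On the other hand, (1) gives
$$V_N'(0)=2\lambda\sum_k\delta_ka_{k-1}=\lambda\Big(1-\sum_k\delta_k^2\Big).$$
This proves the formula for the temperature.

**Step 5: pass to a uniform bound.** Write $z=(\xi+\xi^{-1}-2)/4$ with $|\xi|<1$. Then $\Gamma_m$ corresponds to $|\xi|=e^{-1/m}$. The real half-line $z\ge1/\beta$ corresponds to $0<\xi\le\xi_\beta$, for some $\xi_\beta<1$. Fix $m$, depending only on $\beta$, with $\xi_\beta\le e^{-2/m}$.

By (1), $|V_N(1/z)|\le\exp\{4/\operatorname{dist}(z,[-1,0])\}$. So $|\Delta(1/z)|\le C$ on $\Gamma_m$, uniformly in $n$. As a function of $\xi$, $\Delta(1/z)$ is analytic in the unit disc and vanishes to order at least $n+2$ at the origin. Schwarz's lemma gives $|\Delta(s)|\le Ce^{-(n+2)/m}$ on $[0,\beta]$. ∎

### A.4 Proof of Proposition 2: limits of temperature

**(i) Any schedule.** Let $\Pi(s)=\prod_{k=1}^{N-1}(1+a_ks)^2$. By (1), $\Pi V_N$ is a polynomial of degree at most $2N-2$ that is nonnegative on $\mathbb R$. So $p=\Pi\cdot(V_N-1-s)$ has degree at most $2N-1$, and $p\ge\Pi$ on $[-3,-2]$.

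The integral $\int_{-3}^{-2}\log|1+as|\,ds$ is bounded below uniformly in $a\in[0,1]$. Hence some $s_0\in[-3,-2]$ has $p(s_0)\ge\Pi(s_0)\ge C^{-N}$.

Let $b=\lfloor d/(2N)\rfloor\ge d/(4N)$. The points $s_1,\dots,s_d$ contain $b$ disjoint arithmetic progressions of length $2N$, each with spacing $b/(2d)\ge1/(8N)$. Lagrange interpolation on any one of them gives

$$
|p(s_0)|\le\frac{(64N)^{2N-1}}{(2N-1)!}\max_j|p(s_j)|\le C^N\max_j|p(s_j)|,
$$

where the maximum runs over that progression. On $[0,1]$ we have $|\Delta|=|p|/((1+s)\Pi)\ge4^{-N}|p|$. Each progression therefore contains a point with $|\Delta(s_j)|\ge C^{-N}$. Summing over the progressions and enlarging $C$ proves (i).

**(ii) The uniform grid.** For $\lambda\le1$, the claim follows from Proposition 1. Otherwise write $\lambda=1+b/N$ with $b>0$. Let $\mathcal A(z)$ be the integral (5), and let $\mathcal B(z)=\int_0^1(z+t)^{-3}dt$. Fix $b_0$ such that $b_0\mathcal A-\mathcal B\ge1$ on $[1,2]$. By (3)–(5),

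$$
NW(z)=b\,\mathcal A(z)-\mathcal B(z)+O(1/N),
$$

uniformly for $z\in[1,2]$ and $0\le b\le b_0$. If $b\ge b_0$, monotonicity in $\lambda$ gives $W\ge1/(2N)$ on $[1,2]$ for large $N$, and the claim follows.

It remains to treat $b\le b_0$. The ratio $\mathcal A/\mathcal B$ is analytic on $(0,\infty)$ and tends to $1$ at infinity. It tends to $0$ at the origin, because $\mathcal A\le(2/z)\log(1+1/z)$ and $\mathcal B\sim1/(2z^2)$. So $b\mathcal A-\mathcal B$ does not vanish identically on $[1,2]$ for any $b$.

By compactness, the mean square of $(b\mathcal A-\mathcal B)(1/s)$ over $s\in[\frac12,1]$ is at least some $c>0$, for all $b\in[0,b_0]$. These functions are uniformly bounded and uniformly Lipschitz. So for large $d$, their mean square over the points $s_j$ is at least $c/2$. Since $|\Delta(1/z)|\ge2|W(z)|$ on $[1,2]$, this proves (ii) for large $N$. ∎

### A.5 Proof of Theorem 1: the exponential speedup

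Choose $\kappa$ so that the error in Theorem 2 is at most $1/(2d)$ whenever $N\le d^2$, $L\ge d^\kappa$ and $d\ge C$.

**Upper bounds.** Apply Theorem 3 with $n=\lceil C\log d\rceil\ge\log d$. Since $\lambda\le2$, we may use (2) with $\Lambda=2$, so this choice depends only on $\beta$ and $d$. We get $D\le C\sqrt d\,e^{-cn}\le1/(2d)$ for every topic model, and Theorem 2 gives (a).

On the uniform grid at temperature one, Proposition 1 and (2) give $D\le C\sqrt d/N$. Taking $N=\lceil C\sqrt d/\varepsilon\rceil\le d^2$ proves the upper bound in (b).

**Lower bounds.** All three are trivial if $N>d^2$. Otherwise, error at most $\varepsilon$ implies $D\le2\varepsilon$ by Theorem 2. Since $\varepsilon\le c$, (2) then gives

$$
\|\Delta\|\le C\varepsilon\le1 .
$$

If $P$ is well conditioned and all $\lambda_k\le1$, then Proposition 1 and $\sum_k\delta_k^2\ge1/N$ give $\|\Delta\|\ge c\sqrt d/N$. This proves the lower bound in (b).

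For the spectrum in (c), either $N>d/2$, or Proposition 2(i) gives $dC^{-N}\le1$. In both cases $N\ge c\log d$. In particular, $N$ is large enough for Proposition 2(ii) once $d\ge C$. That proposition gives $N\ge c\sqrt d/\varepsilon$ for the uniform grid at a constant temperature. ∎
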